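# Sensitivity of IV Estimates to Violations of Average Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear instrumental variable estimand weights every individual treatment effect nonnegatively exactly when *average monotonicity* holds. We determine what the data reveal about violations of this condition. For a binary treatment and an atomless instrument, we characterize the identified set of the negative weights and of the outcome distributions of the units that carry them. We then prove a reduction to a binary instrument, under an observable bound on the residual variation across instrument values. Under this bound, two sign restrictions exhaust the testable implications of average monotonicity, even when pairwise monotonicity is refuted. Under further conditions, and for small negative weights, the binary-instrument sensitivity bounds of Noack (2021) are sharp. Without the residual bound, the sign restrictions can be insufficient. For finitely many instrument values, the characterizations of the identified set hold up to an explicit error of optimal order, and exact testing is NP-complete. The sharp test extends to ordered and multiple treatments under analogous conditions.

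## 1. Introduction

The local average treatment effect theorem assumes that a change in the instrument moves all units in the same direction (Imbens and Angrist, 1994). Noack (2021) asks how conclusions change when this fails. For a binary instrument, she derives sharp bounds in terms of the share of defiers and the Kolmogorov–Smirnov distance between the outcome distributions of compliers and defiers.

Monotonicity is harder to defend when the instrument takes many values. Consider defendants who are randomly assigned to judges. Monotonicity then requires all judges to rank defendants identically, which the evidence contradicts (Frandsen, Lefgren, and Leslie, 2023; Sigstad, 2026). Researchers therefore invoke average monotonicity, which only requires each defendant's treatment to covary nonnegatively with leniency across judges. This raises two questions. Can the detailed differences among judges refute the weaker assumption? And which conclusions survive if it fails?

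In this paper, we answer both questions. We first extend Noack's parameters to any instrument and show that every design can be collapsed to a binary one with the same parameters. Her bounds are therefore always valid. Theorem 1 describes the exact identified set for an atomless instrument.

The main issue is whether collapsing loses information. Theorem 2 considers the residuals from a regression of the judge-specific distributions of outcome and treatment on leniency. If the residuals satisfy an explicit bound, all of them can be attributed to units whose IV weight is exactly zero. For two-stage least squares (2SLS), the bound permits residuals of up to half the smallest fitted value in each cell, subject to a balance condition between treated and untreated cells. The constant one half is optimal.

With an atomless instrument, this has two consequences.

1. Average monotonicity is compatible with the data if and only if the two IV-implied complier outcome distributions are nonnegative (Corollary 1). Within the residual bound, no other evidence of disagreement among judges can refute it.
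2. For small negative weights, the binary sensitivity analysis is sharp. This holds for finite outcomes on an explicit range (Corollary 1). It holds for general outcomes if the sign restrictions hold, the residual bound is strict, and the heterogeneity parameter is below one half (Theorem 3).

We also show where the reduction stops. Outside the residual bound, average monotonicity has further implications (Proposition 2). With finitely many judges it has arithmetic implications, which are small but NP-complete to check (Theorem 4).

Sections 2 and 3 introduce the model and the sensitivity parameters. Section 4 contains the identification results and Section 5 the sensitivity analysis. Section 6 treats finite designs and multivalued treatments, and Section 7 concludes. Proofs are in the appendix.

**Literature.** For binary instruments, bounds in the presence of defiers are due to Richardson and Robins (2010), Huber, Laffers, and Mellace (2017), and Noack (2021). Later work includes Kédagni, Wu, and Cui (2024), Picchetti (2026), and Duarte (2026). Yap (2025) studies the sensitivity of policy parameters by linear programming.

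Sharp implications of pairwise monotonicity are given by Kitagawa (2015) and Coulibaly, Hsu, Mourifié, and Wan (2024). Frandsen et al. (2023) introduce average monotonicity, and Bhuller and Sigstad (2024) extend it to multiple treatments. Goldsmith-Pinkham, Hull, and Kolesár (2025) propose a test based on sign restrictions. The necessity of these restrictions is thus known, and our contribution concerns their sufficiency. Kaido and Ponomarev (2025) give a general method for deriving implications of support restrictions with discrete instruments.

We borrow several tools. Conditioning on potential outcomes in place of response types appears in Richardson and Robins (2014) and Kolesár, Montiel Olea, and Roth (2025). Our rounding lemma combines the purification idea of Dvoretzky, Wald, and Wolfowitz (1951) with the balanced sampling of Deville and Tillé (2004). The hardness argument follows the pattern of known reductions for knapsack polytopes (Papadimitriou and Yannakakis, 1984).

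## 2. Setup

**2.1. Model.** We observe the distribution of $(Y,D,Z)$, with $Y\in\mathbb Y\subseteq\mathbb R$ and $D\in\{0,1\}$. The instrument has law $\lambda$ on a standard Borel space, and we call its values judges. The design is *diffuse* if $\lambda$ has no atoms and *finite* if there are $K$ judges.

A *population* consists of potential outcomes $(Y_0,Y_1)$ and a jointly measurable process of potential treatments $(D_z)$. We observe $D=D_Z$ and $Y=Y_D$. Write
$$P_{dz}(B)=\mathbb P(Y\in B,\,D=d\mid Z=z).$$
Statements about $z$ hold $\lambda$-almost everywhere. Superscripts $+$ and $-$ denote positive and negative parts.

The researcher uses an instrument function $a$, normalized so that $\int a^+d\lambda=\int a^-d\lambda=1$. For 2SLS, $a$ is proportional to $p(z)-\mathbb E[D]$, where $p(z)=P_{1z}(\mathbb Y)$ is leniency.

**Assumption 1.** $Z$ is independent of $(Y_0,Y_1,(D_z))$, the potential outcomes are integrable, and $\pi_\Delta:=\mathbb E[a(Z)D]>0$.

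The *weight* of a unit is $W=\int a(z)D_z\,d\lambda(z)\in[-1,1]$. By independence,
$$\beta^{IV}=\frac{\mathbb E[a(Z)Y]}{\mathbb E[a(Z)D]}=\frac{\mathbb E[W(Y_1-Y_0)]}{\mathbb E[W]}.$$
*Average monotonicity* is the condition $W\ge0$ almost surely.

The signed measures $G_1=\int aP_{1z}\,d\lambda$ and $G_0=-\int aP_{0z}\,d\lambda$ are identified, and $G_d(B)=\mathbb E[W;Y_d\in B]$. Average monotonicity therefore implies
$$G_0\ge0\quad\text{and}\quad G_1\ge0.\tag{1}$$

**2.2. Illustration.** Let $Y$ be binary, let leniency be uniform on $[0.4,0.6]$, and consider 2SLS. Suppose
$$P_{dz}(\{y\})=\tfrac12\,\mathbb P(D=d\mid Z=z)+(2y-1)r_{dz},$$
where the $r_{dz}$ have mean zero, are uncorrelated with leniency, and satisfy $|r_{dz}|\le0.1$.

Two judges who each treat half of their cases may then have success rates of 30% and 70% among the treated. Each must treat at least a fifth of the population that the other does not, so pairwise monotonicity fails badly. Nevertheless, by Corollary 1, every such distribution is generated by a population without any negative weight.

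## 3. Sensitivity Parameters

We count a unit as a complier to the extent $W^+$ and as a defier to the extent $W^-$. Define
$$\nu_d(B)=\mathbb E[W^-;Y_d\in B],\qquad \pi_{DF}=\mathbb E[W^-],\qquad \pi_{CO}=\pi_\Delta+\pi_{DF}.$$
Let $F_d^{DF}$ and $F_d^{CO}$ be the distribution functions of $\nu_d/\pi_{DF}$ and $(G_d+\nu_d)/\pi_{CO}$. The target is the convex average
$$\Delta_{CO}=\mathbb E[W^+(Y_1-Y_0)]/\pi_{CO},$$
which is the IV estimand with its negative weights removed.

The first sensitivity parameter is $\pi_{DF}$. The ratio $\pi_{DF}/\pi_\Delta$ is the total negative weight in $\beta^{IV}$. The second parameter is a number $\delta$ such that
$$\max_d\sup_y|F_d^{CO}(y)-F_d^{DF}(y)|\le\delta.\tag{2}$$
For a binary instrument, $W=D_1-D_0$, and we recover Noack's parameters and the usual complier effect.

All these objects are functions of the data and of $\nu=(\nu_0,\nu_1)$. We therefore study the identified set $\Theta$ of pairs $\nu$ arising from populations that satisfy Assumption 1 and generate the data. Mixing populations shows that $\Theta$ is convex. Average monotonicity is compatible with the data exactly when $0\in\Theta$.

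## 4. Partial Identification of Distribution Functions

**4.1. Preliminary Bounds.** Let $\lambda^L=a^+\lambda$ and $\lambda^S=a^-\lambda$ be the weighted laws of lenient and strict judges. The *collapsed design* is the binary design with distributions
$$P_d^L=\int P_{dz}\,d\lambda^L,\qquad P_d^S=\int P_{dz}\,d\lambda^S.$$
Put $C_1=P_1^S$ and $C_0=P_0^L$. The defier measures compatible with this binary design form the set
$$\Theta_B=\{\nu:\ G_d^-\le\nu_d\le C_d\text{ for }d=0,1,\ \ \nu_0(\mathbb Y)=\nu_1(\mathbb Y)\}.$$
Noack's bounds are the extremes over this set at given $(\pi_{DF},\delta)$.

**Proposition 1.** *Under Assumption 1, some binary-instrument population generates the collapsed design and has defier measures $\nu_d$ and complier measures $G_d+\nu_d$. In particular, $\Theta\subseteq\Theta_B$.*

*Remark 1.* Suppose $a$ is known and bounded. Retain each observation with probability proportional to $|a(Z)|$ and use $\mathbf 1\{a(Z)>0\}$ as the instrument. This yields a sample from the collapsed design, to which inference methods for a binary instrument can be applied. We do not study in-sample estimation of $a$.

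**4.2. Identification Result.** For a function $z\mapsto e_z\in[0,1]$, define
$$w(e)=\int ae\,d\lambda,\qquad U(e)=\max_{0\le s\le1}\Big\{\int\min(e,s)\,d\lambda^S+\int\min(1-e,s)\,d\lambda^L-s\Big\}.$$
Consider a probability law $\gamma$ of $y=(y_0,y_1)$ with first moments, and measurable functions $e_z(y)\in[0,1]$ and $\eta(y)$, such that:

- the $y_1$-marginal of $e_z\gamma$ is $P_{1z}$, and the $y_0$-marginal of $(1-e_z)\gamma$ is $P_{0z}$;
- $w(e(y))^-\le\eta(y)\le U(e(y))$.

Let $\Theta^*$ collect the pairs of marginals of $\eta\gamma$ obtained in this way.

In a finite design, let $h=\max_z|a(z)|\lambda(\{z\})$. This is of order $1/K$ when the judges contribute comparably. We say that $\nu$ is *attained up to* $\varepsilon$ if some $\nu'\in\Theta$ satisfies $\nu'_d\ge\nu_d$ and $(\nu'_d-\nu_d)(\mathbb Y)\le\varepsilon$ for both $d$.

**Theorem 1.** *In a diffuse design, $\Theta=\Theta^*$. In a finite design, $\Theta\subseteq\Theta^*$, and every element of $\Theta^*$ is attained up to $h/4$.*

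For finite outcomes and $K$ judges, multiplying the constraints by $\gamma(y)$ gives a linear program with $O(K|\mathbb Y|^2)$ variables. Enumerating response types would require $2^K|\mathbb Y|^2$.

**4.3. Reduction to a Binary Instrument.** The next condition involves only the observed distribution.

**Assumption 2.** There are a function $\theta(z)\in[0,1]$ that is nondecreasing in $a(z)$, two laws $(Q_{0s},Q_{1s})$ of $(Y,D)$ indexed by $s\in\{0,1\}$, and measures $\alpha_d\le Q_{d0}\wedge Q_{d1}$ of common mass $m$, such that
$$P_{dz}=(1-\theta(z))Q_{d0}+\theta(z)Q_{d1}+u_{dz}\alpha_d.\tag{3}$$
The residual densities satisfy $\int a(z)u_{dz}(y)\,d\lambda(z)=0$ and
$$2\|u\|_\infty+\|\bar u\|_\infty\le1,\qquad\text{where }\bar u_{dz}=m^{-1}\int u_{dz}\,d\alpha_d.\tag{4}$$
If $m=0$, we set $u=\bar u=0$.

Condition (4) holds if $\|u\|_\infty\le1/3$. It also holds if $\|u\|_\infty\le1/2$ and the residuals leave leniency unchanged.

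For 2SLS with finite outcomes, the assumption is easy to verify. Regress each indicator $\mathbf 1\{Y=y,D=d\}$ on a constant and $p(Z)$. Let $\rho_d(y)$ be the largest absolute judge-level residual. Let $q_d(y)$ be the smaller of the fitted values at the two ends of the range of $p$. These regressions reproduce leniency exactly, so $\bar u=0$. Taking $\theta$ to be rescaled leniency, Assumption 2 holds if
$$2\rho_d(y)\le q_d(y)\ \text{ for all }d,y,\qquad 2\max_d\sum_y\rho_d(y)\le\min_d\sum_yq_d(y).$$
The illustration in Section 2.2 satisfies these inequalities.

Under (3), $G_d=w_\theta(Q_{dd}-Q_{d,1-d})$ with $w_\theta=w(\theta)>0$. Define
$$\tilde C_d=\begin{cases}Q_{d,1-d}-\alpha_d&\text{if (1) holds},\\ w_\theta(Q_{d,1-d}-\alpha_d)&\text{otherwise,}\end{cases}$$
and let $\Theta_I$ be the set $\Theta_B$ with $C_d$ replaced by $\tilde C_d$.

**Theorem 2.** *Suppose Assumption 2 holds and $\pi_\Delta>0$. In a diffuse design,*
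$$\Theta_I\subseteq\Theta\subseteq\Theta_B.$$
*In a finite design, every element of $\Theta_I$ is attained up to $mh/2$.*

The inner and outer sets have the same lower constraint $\nu_d\ge G_d^-$. Variation within the residual bound can thus limit how large the negative weights are, but gives no further evidence that they exist. For a binary instrument, one can take $m=0$ and $w_\theta=1$, and the three sets coincide.

## 5. Sensitivity Analysis

**5.1. Sensitivity Region.** The sensitivity region consists of the pairs $(\pi_{DF},\delta)$ that are compatible with the data.

**Corollary 1.** *Suppose the design is diffuse, Assumption 2 holds, and $\pi_\Delta>0$.*

*(i) The data are compatible with Assumption 1 and average monotonicity if and only if (1) holds.*

*(ii) If $\Theta_I$ is nonempty, the sharp lower bound on $\pi_{DF}$ is $\max_dG_d^-(\mathbb Y)$.*

*(iii) If $\mathbb Y$ is finite and $\pi_{DF}\le\min_{d,y}\tilde C_d(\{y\})$, then $\Theta$ and $\Theta_B$ have the same elements of mass $\pi_{DF}$. On this range, and for every $\delta$, the sensitivity region and all bounds equal those of the collapsed design.*

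*Remark 2.* Suppose judges are assigned within finitely many covariate strata, and the assumptions hold in each. Applying (i) stratum by stratum shows that the conditional versions of (1) are sharp.

**5.2. Robust Region.** The robust region for the claim $\Delta_{CO}\ge\mu$ is the part of the sensitivity region on which the lower bound for $\Delta_{CO}$ is at least $\mu$ (Masten and Poirier, 2020).

With continuous outcomes, Theorem 2 does not determine this bound exactly. The extreme elements of $\Theta_B$ assign an entire tail of the outcome distribution to compliers and defiers. No zero-weight units remain there to absorb the residuals. The next theorem overcomes this difficulty.

Say that Assumption 2 holds *strictly* if (4) is strict and $(1+\varepsilon)\alpha_d\le Q_{ds}\le\alpha_d/\varepsilon$ for some $\varepsilon>0$ and all $d,s$. Write $G_d(y)=G_d((-\infty,y])$ and define
$$\underline F_d(y)=\max\Big\{\frac{G_d(y)-\pi_{DF}\delta}{\pi_\Delta},\ \frac{G_d(y)}{\pi_{CO}},\ 1-\frac{(C_d+G_d)((y,\infty))}{\pi_{CO}}\Big\},$$
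$$\overline F_d(y)=\min\Big\{\frac{G_d(y)+\pi_{DF}\delta}{\pi_\Delta},\ \frac{G_d(y)+\pi_{DF}}{\pi_{CO}},\ \frac{(C_d+G_d)((-\infty,y])}{\pi_{CO}}\Big\}.$$
This is the form that Noack's bounds for the collapsed design take when (1) holds and $\pi_{DF}$ is small.

**Theorem 3.** *Suppose the design is diffuse, Assumption 1 and (1) hold, and Assumption 2 holds strictly. For every $\bar\delta<1/2$ there is $\pi_0>0$ such that, whenever $0<\pi_{DF}\le\pi_0$ and $\delta\le\bar\delta$,*
$$\underline F_d\le F_d^{CO}\le\overline F_d,\qquad d=0,1.$$
*Any choice of one bound for each $d$ is jointly attained, as is any convex combination of such choices. The identified set for $\Delta_{CO}$ is therefore*
$$\Big[\int y\,d\overline F_1-\int y\,d\underline F_0,\ \ \int y\,d\underline F_1-\int y\,d\overline F_0\Big].$$

On this range, the robust region is that of the collapsed design. Neither the residual bound nor a restriction on $\delta$ can simply be dropped.

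**Proposition 2.**

*(i) There is a diffuse 2SLS design with binary outcomes that satisfies Assumption 1 and has $G_d(\{y\})>0$ for all $d,y$, but in which every compatible population has $\pi_{DF}\ge1/30$.*

*(ii) When $\bar u=0$, Corollary 1(i) fails if the bound $\|u\|_\infty\le1/2$ is replaced by any larger constant.*

*(iii) Let $C_0,C_1$ be atomless, $\pi_{DF}>0$, and $\delta=1$. Let $B_1$ be an upper tail and $B_0$ a lower tail with $C_d(B_d)=\pi_{DF}$. If $P_{1z}(B_1)$ is not $\lambda^S$-almost surely constant, the collapsed upper bound on $\Delta_{CO}$ is not sharp.*

We do not claim that the threshold $1/2$ for $\delta$ is optimal. Outside the range of Theorem 3, sharp bounds follow from Theorem 1.

## 6. Extensions

**6.1. Finitely Many Judges.** With $K$ judges, $W$ is a subset sum of $K$ numbers, and it need not be possible to make it exactly zero.

**Theorem 4.** *Consider finite designs with $\pi_\Delta>0$ that satisfy Assumption 2 and (1).*

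*(i) If $h\le w_\theta/2$ and $G_d\ge4h\alpha_d$ for both $d$, the data are compatible with average monotonicity.*

*(ii) Some compatible population always has $\pi_{DF}\le mh/2$. For arbitrarily large $K$, there are 2SLS designs in this class with $h=2/(K-1)$ in which every compatible population has $\pi_{DF}\ge h/60$.*

*(iii) For 2SLS with binary outcomes, equal caseloads, and rational probabilities, deciding compatibility with average monotonicity is NP-complete. It remains NP-hard within this class.*

Data in this class that pass (1) with a margin of order $h$ are thus exactly compatible with average monotonicity. No polynomial-time procedure decides all remaining cases unless P = NP.

**6.2. Multivalued Treatments.** Let $D\in\{0,\dots,M-1\}$. Let $a$ be a bounded $\mathbb R^r$-valued function with mean zero and nonsingular covariance matrix $\Sigma$, and put $b=\Sigma^{-1}a$. In this subsection, define
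$$W_d=\int a(z)\mathbf 1\{D_z=d\}\,d\lambda,\qquad G_d=\int aP_{dz}\,d\lambda,\qquad \bar P_d=\int P_{dz}\,d\lambda,$$
and assume $\bar P_d(\mathbb Y)>0$. Then $\sum_dW_d=0$ and $G_d(B)=\mathbb E[W_d;Y_d\in B]$.

Call a finite measure $\gamma$ on pairs $(y,\omega)\in\mathbb Y^M\times(\mathbb R^r)^M$ a *candidate* if it obeys the same two identities:
$$\sum_d\omega_d=0,\qquad \int_{y_d\in B}\omega_d\,d\gamma=G_d(B).$$

**Theorem 5.** *Suppose the design is diffuse and $P_{dz}=\bar P_d+b(z)^\top G_d+u_{dz}\alpha_d$, where the $\alpha_d$ have equal mass and (4) holds. Let $\gamma$ be a candidate such that, for all $d$ and $B$,*
$$\alpha_d(B)+\|b\|_\infty\int_{y_d\in B}|\omega_d|\,d\gamma\le\bar P_d(B).\tag{5}$$
*Then some population independent of $Z$ generates the data and satisfies*
$$\mathbb E[W_d;(Y_0,\dots,Y_{M-1})\in A]=\int_{y\in A}\omega_d\,d\gamma$$
*for all $d$ and $A$. If $\omega$ lies $\gamma$-almost everywhere in a closed cone, then $W$ lies in that cone almost surely.*

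**Corollary 2.** *Suppose the design is as in Theorem 5.*

*(i) (Multiple treatments.) Let $r=M-1$, and suppose $\alpha_d+\|b\|_\infty\sum_k|G_{kd}|\le\bar P_d$ for all $d$. Consider the restrictions $W_{kk}\ge0$ and $W_{kd}=0$ for $d\notin\{0,k\}$, where $k=1,\dots,r$. They are compatible with the data if and only if $G_{kk}\ge0$, $G_{k0}\le0$, and $G_{kd}=0$ for $d\notin\{0,k\}$.*

*(ii) (Ordered treatments.) Let $r=1$ and $\Delta_d=\sum_{j\ge d}G_j(\mathbb Y)$. Suppose that, for all $d$,*
$$\alpha_d+\|b\|_\infty\big(|G_d|+2|\Delta_d|\bar P_d/\bar P_d(\mathbb Y)\big)\le\bar P_d.$$
*The restrictions $\sum_{j\ge d}W_j\ge0$ for all $d$ are compatible with the data if and only if $G_d^+(\mathbb Y)\le\Delta_d$ for all $d$.*

When $\mathbb E[a_k(Z)Y]$ is the $k$th 2SLS coefficient, the restrictions in (i) are the average conditional monotonicity and no-cross-effects conditions of Bhuller and Sigstad (2024). Those in (ii) say that every increment $Y_d-Y_{d-1}$ receives a nonnegative weight.

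## 7. Conclusion

Disagreement among judges and negative IV weights are different empirical questions. In diffuse designs within the residual bound, the data can refute pairwise monotonicity, yet say nothing against average monotonicity beyond two sign restrictions. Under the conditions of Section 5, a sensitivity analysis with one collapsed binary instrument loses no information. In other designs that analysis remains valid, and Theorem 1 describes what the full data add.

## Appendix A. Two Constructions

A *group* is a population whose total mass need not be one. The observed measures and the measures $\nu_d$ add over groups. A group "with marginals" $\mu_0,\mu_1$ of equal mass has independent potential outcomes with these measures. Potential outcomes that are never observed are set to a constant.

In a *randomized* group, each unit has a treatment probability $e_z$ for each judge and *mean weight* $w(e)$. With $M$ treatments, $e_z$ is a probability vector and the mean weights are $\int ae_{dz}\,d\lambda$.

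**Lemma A.1.** *Using independent randomization, each unit of a randomized group can be given potential treatments with probabilities $e_z$ such that:*

*(i) in a diffuse design, its weights equal its mean weights almost surely;*

*(ii) in a finite design with binary treatment and scalar $a$, $|W-w(e)|\le h$, and the conditional mean of $W^-$ lies in $[w(e)^-,\,w(e)^-+h/4]$.*

*Proof.* (i) We may take $\lambda$ to be Lebesgue measure on $[0,1]$. Let $g(z)$ be the second largest coordinate of $e_z$. Let $v(z)\in\mathbb R^M$ equal $g(z)$ in the position of the largest coordinate, $-g(z)$ in that of the second largest, and zero elsewhere. Ties are broken by index.

Split $[0,1]$ into $N=rM+1$ intervals $I_i$ with equal integrals of $g$. By linear dependence, there is $s\in\mathbb R^N$ with
$$\max_i|s_i|=1,\qquad\sum_is_i\int_{I_i}av^\top d\lambda=0.$$
Taking the leftmost cut points and using Gaussian elimination makes these choices measurable in the unit. Toss one fair coin, and replace $e_z$ by $e_z\pm s_iv(z)$ on $I_i$. The result is a probability vector, and the mean weights are unchanged.

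Iterating gives, for each $z$, a bounded martingale $e^n_z$, which converges almost surely and in mean. Moreover,
$$\mathbb E\int\|e_z^{n+1}-e_z^n\|_1\,d\lambda\ge\frac2N\,\mathbb E\int g^n\,d\lambda.$$
The left side tends to zero. The limit therefore has second largest coordinate zero almost everywhere, and so defines a treatment $D_z$. The martingale property gives the required probabilities. Dominated convergence preserves the weights.

(ii) While two judges with $a\neq0$ have fractional probabilities, move these two coordinates along the line that preserves $w(e)$. Go to one of the two endpoints of this line in $[0,1]^2$, with probabilities that preserve the mean. Each step fixes at least one coordinate.

At most one such judge $j$ remains fractional. Round it, and all judges with $a=0$, independently. Then
$$W-w(e)=a(j)\lambda(\{j\})(D_j-e'_j),$$
where $e'_j$ is the last fractional value. This is at most $h$ in absolute value, and its negative part has mean at most $h/4$. Jensen's inequality gives the lower bound. ∎

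**Lemma A.2.** *Let $\alpha_0,\dots,\alpha_{M-1}$ have common mass $m$. Suppose $u$ satisfies (4), $\int au_{dz}(y)\,d\lambda=0$, and $\sum_d\bar u_{dz}=0$. Then the measures $(1+u_{dz})\alpha_d$ are generated by a randomized group of mass $Mm$ in which all mean weights are zero.*

*Proof.* Assume $m>0$. Draw the $Y_d$ independently from $\alpha_d/m$ and put
$$e_{dz}(y)=\frac1M\Big(1+u_{dz}(y_d)-\frac1{M-1}\sum_{j\ne d}\big(u_{jz}(y_j)-\bar u_{jz}\big)\Big).$$
These numbers are nonnegative by (4), and they sum to $1+M^{-1}\sum_d\bar u_{dz}=1$. Integrating over $y_j$ for $j\ne d$ leaves $(1+u_{dz}(y_d))/M$, so the group generates the stated measures. For fixed $y$, each term of $e_{dz}(y)$ is orthogonal to $a$. Hence the mean weights vanish. ∎

## Appendix B. Proofs of Main Results

**B.1. Proof of Proposition 1.** Put $e^L=\int D_z\,d\lambda^L$ and $e^S=\int D_z\,d\lambda^S$, so that $W=e^L-e^S$. With $V$ an independent uniform variable, define
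$$D_1^*=\mathbf 1\{V\le e^L\},\qquad D_0^*=\mathbf 1\{V\le e^S\}.$$
This population generates the collapsed design. A given unit becomes a complier with probability $W^+$ and a defier with probability $W^-$. Finally, $\nu_d\ge0$ and $G_d+\nu_d\ge0$ give $\nu_d\ge G_d^-$, while $W^-\le\min(e^S,1-e^L)$ gives $\nu_d\le C_d$. ∎

**B.2. Proof of Theorem 1.** Given a population, let $\gamma$ be the law of $(Y_0,Y_1)$. Conditional on $(Y_0,Y_1)=y$, let $e_z$, $\eta$, and $s$ be the means of $D_z$, $W^-$, and $\mathbf 1\{W<0\}$. The marginal constraints follow from independence. Jensen's inequality gives $\eta\ge w(e)^-$.

Still conditional on $y$, the Fréchet inequalities give
$$s-\min(1-e_z,s)\le\mathbb E[D_z;W<0]\le\min(e_z,s).$$
Integrate the upper bound against $\lambda^S$ and the lower bound against $\lambda^L$, and subtract. This yields $\eta\le U(e)$, so $\Theta\subseteq\Theta^*$.

Conversely, fix $(\gamma,e,\eta)$. At each $y$, Lemma A.1 realizes $e(y)$ with a conditional mean $\eta_0(y)$ of $W^-$. This equals $w(e)^-$ in a diffuse design and exceeds it by at most $h/4$ in a finite design.

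A second realization uses one uniform variable $V$. Set $D_z=\mathbf 1\{V\le e_z\}$ if $a(z)\le0$, and $D_z=\mathbf 1\{V>1-e_z\}$ otherwise. Then $\mathbb E[-W;V\le s]$ is the expression maximized in $U(e)$. The mean of $W^-$ is thus at least $U(e)$, and equals it by the first part of the proof.

Mixing the two realizations at each $y$ gives conditional mean $\max(\eta,\eta_0)$. This proves both claims. ∎

**B.3. Proof of Theorem 2 and Corollary 1.** Taking total masses in (3) gives $\bar u_{0z}+\bar u_{1z}=0$. By Lemmas A.2 and A.1, a group of mass $2m$ generates $(1+u_{dz})\alpha_d$. Its weights vanish in a diffuse design. In a finite design, its total negative weight is at most $2m\cdot h/4$.

Fix $\nu\in\Theta_I$. It remains to generate
$$(1-\theta)Q_{d0}+\theta Q_{d1}-\alpha_d\tag{6}$$
with defier measures $\nu$. Let $V$ be an independent uniform variable. The rule $D_z=\mathbf 1\{V\le\theta(z)\}$ selects an upper level set of $a$. It therefore has $W\ge0$, and $\mathbb E[W]=w_\theta$. The complementary rule has the opposite weight.

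If (1) fails, use four groups:

- marginals $(G_d+\nu_d)/w_\theta$, with the rule $\mathbf 1\{V\le\theta(z)\}$;
- marginals $\nu_d/w_\theta$, with the complementary rule;
- always takers with $Y_1$-measure $Q_{10}-\alpha_1-\nu_1/w_\theta$;
- never takers with $Y_0$-measure $Q_{01}-\alpha_0-\nu_0/w_\theta$.

All these measures are nonnegative because $\nu\in\Theta_I$. The treated measure is $Q_{10}+\theta G_1/w_\theta-\alpha_1$. The untreated measure is $Q_{01}+(1-\theta)G_0/w_\theta-\alpha_0$. These equal (6), and the defier measures are $\nu$.

If (1) holds, give the first group marginals $G_d/w_\theta$. Replace the second by two groups with marginals $\nu_d$ and rules $\mathbf 1\{a>0\}$ and $\mathbf 1\{a\le0\}$. Their weights are $1$ and $-1$. Give the always and never takers the measures $Q_{d,1-d}-\alpha_d-\nu_d$. The sum is again (6), with defier measures $\nu$. Together with Proposition 1, this proves the theorem.

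For the corollary, (1) implies $0\in\Theta_I$, which gives (i). If $\Theta_I$ is nonempty, the masses of its elements fill the interval from $\max_dG_d^-(\mathbb Y)$ to $\min_d\tilde C_d(\mathbb Y)$, which gives (ii). In (iii), every measure of mass $\pi_{DF}$ lies below $\tilde C_d$. Every element of $\Theta_B$ of that mass therefore belongs to $\Theta_I$. ∎

**B.4. Proof of Theorem 3.** Write $\pi=\pi_{DF}$, $H_d=G_d/\pi_\Delta$, and $\delta'=\delta\pi_{CO}/\pi_\Delta$. Since
$$F_d^{CO}-F_d^{DF}=\frac{\pi_\Delta}{\pi_{CO}}\Big(H_d-\frac{\nu_d}{\pi}\Big),$$
condition (2) says that $\nu_d/\pi$ is within Kolmogorov–Smirnov distance $\delta'$ of $H_d$.

By strictness, $P_{dz}$ and $C_d$ lie between fixed positive multiples of $\alpha_d$. Hence $H_d\le\Lambda C_d$ for some constant $\Lambda$. Take $\pi$ small enough that $\Lambda\pi<1$ and $\delta'/(1-\Lambda\pi)\le1/2$. All $O(\pi)$ terms below are uniform in $z$, $y$, and $\delta\le\bar\delta$.

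*Part I: the extreme measures.* By Proposition 1, every feasible $\nu_d$ satisfies
$$\nu_d((y,\infty))\le\min\{\pi,\ C_d((y,\infty)),\ \pi H_d((y,\infty))+\pi\delta'\}.\tag{7}$$
This is equivalent to $F_d^{CO}\ge\underline F_d$.

Choose an upper-tail indicator $t_d$ and a lower-tail indicator $\ell_d$, each possibly fractional at its boundary point, such that
$$\int t_d\,d(C_d-\pi H_d)=\pi\delta',\qquad\int\ell_d\,dH_d=\delta'.$$
They exist for small $\pi$. Then $n_d:=\int t_d\,dC_d\le\pi/2$ and $\int t_d\,dH_d\le1/2$. Since $\delta'\le1/2$, it follows that $t_d+\ell_d\le1$ holds $H_d$-almost everywhere. Put
$$\nu_d=t_dC_d+\nu_d',\qquad \nu_d'=(1-t_d-\ell_d)\pi H_d.$$
This measure has mass $\pi$ and lies below $C_d$. Its mass on $(y,\infty)$ is
$$\min\{\pi\delta',(C_d-\pi H_d)((y,\infty))\}+\pi\min\{1-\delta',H_d((y,\infty))\}.$$
If the first minimum is below $\pi\delta'$, then $H_d((y,\infty))\le1/2\le1-\delta'$. The display therefore equals the right side of (7). It exceeds $\pi H_d((y,\infty))$ by an amount in $[0,\pi\delta']$, so (2) holds.

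Reversing the order of $\mathbb Y$ gives the bound $\overline F_d$ and an extreme measure of the same form. Fix either extreme for each $d$.

*Part II: generating the tails.* Let $\mu'_d=(1-t_d)G_d+\nu'_d$. Let $\kappa'_d$ and $\kappa''_d$ be $\nu'_d$ and $\mu'_d$ normalized to mass one. The masses of $\nu'_d$ and $\mu'_d$ are at least $\pi/2$ and $\pi_\Delta/2$. Both normalized measures are thus bounded by a constant times $(1-t_d)\alpha_d$.

Let $f_d$ be a fixed multiple of $\alpha_d$ that dominates every $P_{dz}$, and put $g_{dz}=dP_{dz}/df_d$. Form five randomized groups, with outcome measures written in the order $(y_0,y_1)$.

| Outcome measure | $e_z$ if $a(z)>0$ | $e_z$ if $a(z)\le0$ | Mean weight |
|---|---|---|---|
| $\kappa'_0\otimes t_1f_1$ | $0$ | $g_{1z}(y_1)$ | $\le0$ |
| $\kappa''_0\otimes t_1f_1$ | $g_{1z}(y_1)$ | $0$ | $\ge0$ |
| $t_0f_0\otimes\kappa'_1$ | $1-g_{0z}(y_0)$ | $1$ | $\le0$ |
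| $t_0f_0\otimes\kappa''_1$ | $1$ | $1-g_{0z}(y_0)$ | $\ge0$ |
| $(\pi-n_0-n_1)\,\kappa'_0\otimes\kappa'_1$ | $0$ | $1$ | $-1$ |

Apply Lemma A.1(i) to each group. The defier measures add up to
$$t_dC_d+(\pi-n_d)\kappa'_d=\nu_d.$$
The complier measures add up to $t_d(C_d+G_d)+\bar n_{1-d}\kappa''_d$, where $\bar n_d=\int t_d\,d(C_d+G_d)=O(\pi)$.

Every group has mass $O(\pi)$. Together, the groups generate $t_dP_{dz}$ plus a measure bounded by $O(\pi)(1-t_d)\alpha_d$. Subtracting their contribution from the data leaves
$$P'_{dz}=(1-t_d)(P_{dz}+v_{dz}\alpha_d),\qquad v=O(\pi).$$
These measures are nonnegative for small $\pi$, and their total mass does not depend on $z$. Their IV measures are
$$G'_d=\mu'_d-\bar n_{1-d}\kappa''_d,$$
which are nonnegative and nonzero for small $\pi$.

*Part III: the remainder.* We verify Assumption 2 for $P'$, up to normalization. Put $\tilde v_d=w_\theta^{-1}\int av_{dz}\,d\lambda$ and
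$$Q'_{d0}=(1-t_d)Q_{d0},\qquad Q'_{d1}=(1-t_d)(Q_{d1}+\tilde v_d\alpha_d).$$
The residual in (3) is then $(1-t_d)(u_{dz}+v_{dz}-\theta\tilde v_d)\alpha_d$, which is orthogonal to $a$.

Integrating total masses against $a$ shows that $Q'_{\cdot0}$ and $Q'_{\cdot1}$ have equal mass. The total mass of the residual is therefore a constant. This constant is $O(\pi)$, because the original residual has total mass zero and $\int t_d\,d\alpha_d=O(\pi)$. Remove it by moving a constant multiple of $(1-t_1)\alpha_1$ from the residual to both $Q'_{10}$ and $Q'_{11}$. Orthogonality is preserved.

Finally, take $\alpha'_d=s_d(1-t_d)\alpha_d$, where the constants $s_d=1-O(\pi)$ equalize the two masses. Then $u'=u+O(\pi)$ and $\bar u'=\bar u+O(\pi)$. By strictness, (4) and $\alpha'_d\le Q'_{d0}\wedge Q'_{d1}$ hold for small $\pi$.

By Corollary 1(i), a group without negative weights generates $P'$. Adding it to the five groups attains $\nu$. Mixing populations gives the convex combinations. The interval for $\Delta_{CO}$ follows by stochastic dominance. ∎

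**B.5. Proof of Proposition 2.** (i) Let $(Y_0,Y_1)$ equal $(0,0)$, $(0,1)$, and $(1,0)$ with probabilities $1/5$, $2/5$, and $2/5$. Divide the judges into four classes of equal size. Class 1 treats nobody. Classes 2, 3, and 4 treat exactly the first, second, and third outcome stratum, respectively.

The leniencies are $(0,1/5,2/5,2/5)$, and $a\lambda$ gives the classes the masses $(-5/6,-1/6,1/2,1/2)$. Hence $G_d(\{0\})=1/6$ and $G_d(\{1\})=1/5$ for both $d$.

Now take any population that generates these data. Class 1 reveals the law of $Y_0$, so each class reveals the law of $Y_0$ among those it treats. Class 2 treats mass $1/5$, all with $Y_0=Y_1=0$. Class 3 treats only units with $Y_1=1$, and class 4 only units with $Y_0=1$. Thus $\mathbb E[W;Y_0=Y_1=0]=-1/30$.

(ii) Fix $c\in(1/2,1]$. Let two halves of the judges have leniencies $1/2\pm\varepsilon$, and let $\theta=\mathbf 1\{a>0\}$. Let the laws $Q$ have these leniencies, with $Y$ uniform on $\{0,1\}$ given $D$. Put
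$$\alpha_d(\{y\})=1/4-\varepsilon/2,\qquad u_{dz}(y)=c\,\sigma_d(z)(2y-1),$$
where $(\sigma_0,\sigma_1)$ is uniform on $\{-1,1\}^2$ within each half. Then $u$ is orthogonal to $a$, $\bar u=0$, and (1) holds.

Any population must satisfy
$$\mathbb P(Y_0=y_0,Y_1=y_1)\le P_{0z}(\{y_0\})+P_{1z}(\{y_1\}),$$
an inequality of the type studied by Kédagni and Mourifié (2020). For each of the four pairs $(y_0,y_1)$, some class of judges makes the right side equal to $1/2-c(1/2-\varepsilon)$. This is below $1/4$ for small $\varepsilon$, so no population exists.

(iii) Write $\pi=\pi_{DF}$, $J=\{z:P_{1z}(B_1)<\pi\}$, and $j=\lambda^S(J)>0$. For a compatible population, let
$$A=\{W<0,\,Y_0\in B_0,\,Y_1\in B_1\},\qquad x=\mathbb E[W^-;A].$$
With $e^L,e^S$ as in B.1, we have $1=e^S+(1-e^L)-W^-$ on $A$. Hence $\mathbb P(A)\le2\pi-x$. Also $\int_JD_z\,d\lambda^S\ge W^--(1-j)$. It follows that
$$j\pi>\int_JP_{1z}(B_1)\,d\lambda^S\ge x-(1-j)(2\pi-x).$$
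Thus $x\le\pi-g$ for a constant $g>0$ that depends only on the data and $\pi$. Consequently,
$$\nu_0(B_0)+\nu_1(B_1)\le\pi+x\le2\pi-g.$$
The collapsed upper bound uses $\nu_d=\mathbf 1_{B_d}C_d$. In any compatible population, at least mass $g/2$ lies outside the tail for one $d$. Since $\nu_d\le C_d$ and $C_d$ is atomless, this lowers $\Delta_{CO}$ by an amount bounded away from zero. ∎

**B.6. Proof of Theorem 4.** (i) Use the construction in B.3 with $\nu=0$, before rounding. We may assume $m>0$. Put $\kappa_d=\alpha_d/m$ and $m'=4hm/w_\theta$.

Since $G_d/w_\theta\ge m'\kappa_d$, the complier group can be replaced by two groups, one of which has outcome measure $m'\kappa_0\otimes\kappa_1$. Merge this one with the group of Lemma A.2, which has the same outcome law, by averaging their treatment probabilities in proportion to their masses. The data are unchanged. Each merged unit has mean weight
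$$\frac{w_\theta m'}{2m+m'}=\frac{4h}{2+4h/w_\theta}\ge h.$$
Lemma A.1(ii) now gives $W\ge0$.

For (ii) and (iii), take equal caseloads and $\varepsilon=1/20$. For vectors $c\neq0$ and $v$ in $[-1,1]^K$ with $\sum_zc_z=\sum_zc_zv_z=0$, define
$$P_{1z}(\{1\})=\tfrac14+\varepsilon v_z,\qquad P_{1z}(\{0\})=\tfrac14+\varepsilon(c_z-v_z),\qquad P_{0z}(\{0\})=\tfrac12-\varepsilon c_z.$$
The 2SLS function $a$ is proportional to $c$. Condition (1) holds, with $G_1(\{1\})=0$. Assumption 2 holds with $\theta$ affine in $c$, $\alpha_1(\{y\})=2\varepsilon$, and $\alpha_0(\{0\})=4\varepsilon$.

(ii) The upper bound is Theorem 2 with $\nu=0$. For the lower bound, let $K=2k+1$ with $k$ even. Put $c=1$ on $k$ judges and $c=-k/(k+1)$ on the rest, so that $h=1/k$. Let $v$ equal $1$ on half of the lenient judges, $-1$ on the other half, and zero elsewhere.

Consider a unit treated by $i$ lenient and $j$ strict judges. It has
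$$|W|=\frac{|(i-j)k+i|}{k(k+1)}\ge\frac{\min(i,k-i)}{k(k+1)}\ge\frac{\sum_zv_zD_z}{k(k+1)}.$$
The data imply $\mathbb E[W;Y_1=1]=0$ and $\mathbb E[\sum_zv_zD_z;Y_1=1]=\varepsilon k$. Therefore
$$\pi_{DF}\ge\tfrac12\mathbb E[|W|;Y_1=1]\ge\frac{\varepsilon}{2(k+1)}\ge\frac h{60}.$$

(iii) Compatibility is the feasibility of $4K$ linear equations in the nonnegative masses of types with $W\ge0$. A basic feasible solution is a certificate of polynomial size, so the problem is in NP.

We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $b_1,\dots,b_n$ with sum $B$, it asks whether some subset has sum $B/2$. Take $K=n+2$ and
$$c=(b_1/B,\dots,b_n/B,-\tfrac12,-\tfrac12),\qquad v=(0,\dots,0,1,-1).$$

Suppose average monotonicity holds. Since $G_1(\{1\})=0$, almost every unit with $Y_1=1$ has $W=0$. Since $P_{1,n+1}(\{1\})>P_{1,n+2}(\{1\})$, a positive mass of these units has $D_{n+1}=1$ and $D_{n+2}=0$. For such a unit, $\sum_{i\le n}b_iD_i=B/2$.

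Conversely, let $I$ be a subset with sum $B/2$, and set $Y_0=0$ for all units. Give mass $\varepsilon$ to each of the following types:

- $(\mathbf 1_I,1,0)$ and $(\mathbf 1_{I^c},1,0)$, with $Y_1=1$;
- $(\mathbf 1_I,0,1)$ and $(\mathbf 1_{I^c},0,1)$, with $Y_1=0$.

All four have weight zero. Add always takers with $Y_1=1$ and mass $1/4-\varepsilon$. Give the remaining units $Y_1=0$, and treat mass $1/4-\varepsilon+\varepsilon c_z$ of them by a threshold rule. These units have $W\ge0$, and the population generates the data. ∎

**B.7. Proof of Theorem 5 and Corollary 2.** The residuals are orthogonal to $a$ because $\int ab^\top d\lambda$ is the identity matrix. Their total mass is zero. By Lemma A.2, a randomized group with zero mean weights generates $(1+u_{dz})\alpha_d$.

Put $n(\omega)=\|b\|_\infty\sum_d|\omega_d|$. Form a second group with measure $n\gamma$ and treatment probabilities
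$$e_{dz}=\frac{\|b\|_\infty|\omega_d|+b(z)^\top\omega_d}{n(\omega)}.$$
These are nonnegative and sum to one. The mean weights are $\omega_d/n(\omega)$. This group generates $b(z)^\top G_d$ plus the second term on the left of (5).

By (5), what remains of $P_{dz}$ is a nonnegative measure that does not depend on $z$. Assign it to units that always take treatment $d$. Lemma A.1(i) completes the proof of the theorem.

In Corollary 2(i), necessity follows from $G_{kd}(B)=\mathbb E[W_{kd};Y_d\in B]$ and $W_{k0}=-W_{kk}$. For sufficiency, give $\gamma$ one component for each $k$. It has $y_k$-marginal $G_{kk}$ and $y_0$-marginal $-G_{k0}$. Its only nonzero weights are $\omega_{kk}=1$ and $\omega_{k0}=-1$. The assumed inequality is then (5).

In Corollary 2(ii), put $w_d=\sum_{j\ge d}W_j$, with $w_M=0$. If all $w_d\ge0$, then $W_d=w_d-w_{d+1}\le w_d$. Hence $G_d^+(\mathbb Y)\le\mathbb E[w_d]=\Delta_d$.

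Conversely, put
$$x_d=\big(\Delta_d-G_d^+(\mathbb Y)\big)\,\bar P_d/\bar P_d(\mathbb Y)\ge0.$$
The measures $G_d^++x_d$ and $G_d^-+x_d$ have masses $\Delta_d$ and $\Delta_{d+1}$, where $\Delta_0=\Delta_M=0$. For each $d\ge1$, give $\gamma$ a component with $y_d$-marginal $G_d^++x_d$ and $y_{d-1}$-marginal $G_{d-1}^-+x_{d-1}$. Its only nonzero weights are $\omega_d=1$ and $\omega_{d-1}=-1$.

This is a candidate, and its weights lie in the required cone. The $y_d$-marginal of $|\omega_d|\gamma$ is $|G_d|+2x_d$, so (5) holds. ∎
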